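# Sharp error rates for the energy change point estimator in metric spaces

Claude

*Autonomous unpublished manuscript*

## 1 Preliminary

**Assumption 1.** *Let $(\Omega,d)$ be a separable metric space, and let $0<\alpha\le2$ be such that $d^\alpha$ is a negative definite kernel. Fix $o\in\Omega$ and write*
$$|z|=d(o,z),\qquad \kappa(z,z')=|z|^\alpha+|z'|^\alpha-d^\alpha(z,z').$$
*Fix $k\ge1$, fractions $0=\gamma_0<\gamma_1<\dots<\gamma_{k+1}=1$ and laws $F_1,\dots,F_{k+1}$, and put $\tau_r=\lfloor\gamma_rT\rfloor$. For each $T$, the observations $Z_1,\dots,Z_T$ are independent, with $Z_i\sim F_r$ for $\tau_{r-1}<i\le\tau_r$. For some $p>\alpha/2$ and $M<\infty$, all the laws satisfy $\int|z|^p\,dF_r\le M$, and*
$$\mathcal E(F_r,F_{r+1}):=\iint\kappa\;d(F_r-F_{r+1})\,d(F_r-F_{r+1})>0,\qquad 1\le r\le k.$$

For $p\ge\alpha$, $\mathcal E$ is the usual energy distance. With $d_{ij}=d^\alpha(Z_i,Z_j)$, let
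$$\hat Q(t)=\frac{t(T-t)}T\Bigg[\frac2{t(T-t)}\sum_{i\le t<j}d_{ij}-\binom t2^{-1}\sum_{i<j\le t}d_{ij}-\binom{T-t}2^{-1}\sum_{t<i<j}d_{ij}\Bigg].$$
The estimator $\hat\tau$ is any maximizer of $\hat Q$ over $\ell\le t\le T-\ell$. The trimming level $\ell=\ell_T$ is any integer with $2\le\ell\le\min(\tau_1,T-\tau_k)/4$.

Matteson and James (2014) proved that the error of $\hat\tau$ is almost surely $o(T)$ for Euclidean data with $p=\alpha<2$. The note *Consistency part for Fréchet change point detection*, cited below as [F], carries this to metric spaces, with convergence in probability when $k\ge2$. This paper determines how far $o(T)$ can be improved.

Almost sure rates depend on the joint law of the samples for different $T$, which [F] does not specify. We call this law the *scheme*. In the *independent scheme*, the samples are independent of one another. In the *nested scheme*, $Z_i=X_i^{(r)}$ for $\tau_{r-1}<i\le\tau_r$, where the $X^{(r)}$ are fixed independent i.i.d. sequences. For one change point and $p=\alpha$, which is the moment condition of [F], we obtain the following almost sure bounds on $|\hat\tau-\tau_1|$.

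| | every scheme | nested scheme |
|---|---|---|
| $0<\alpha\le1$ | $O(\log T)$ | $O(\log T)$ |
| $1<\alpha\le2$ | $o(T^{\alpha-1})$ | $o(T^{1-1/\alpha})$ |

No entry can be lowered, even on the real line. Thus a first moment suffices for a logarithmic error when $\alpha\le1$, although the kernel is unbounded. For $\alpha=2$, the exponent in both examples of [F], $o(T)$ is optimal in the independent scheme.

Theorems 2 and 3 give the sharp rates for every $p>\alpha/2$, and Theorem 1 gives matching upper and lower tail bounds. The lower bounds concern $\hat\tau$, not arbitrary estimators. Theorem 4 extends the upper bounds to any fixed $k$.

The closest earlier results on rates are upper bounds for related estimators. Ferger and Stute (1992) obtained an almost sure $O(\log T)$ error for U-statistic estimators with bounded kernels, and Ferger (2001) derived almost sure rates from exponential and polynomial tail bounds. Dümbgen (1991) and Ben Hariz et al. (2007) proved $O_P(1)$ errors for seminorms of empirical measures. Garreau and Arlot (2018) obtained logarithmic errors for bounded kernels and a weaker bound under finite variance. For energy statistics, Boniece et al. (2023) proved $O_P(1)$ errors when $\alpha=2$ and $p>4$, allowing dependence, and Ratnasingam (2026) gives consistency when $\alpha=1$ and $p=2$. We have not found the rates below, or the examples attaining them, in earlier work.

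All results are expressed through the exponents
$$u=\min(\alpha,1,p),\qquad \nu=\frac p{\alpha-u},\qquad q=\frac{2p}\alpha,\qquad \beta=\max\Big\{\frac1{\nu-1},\frac{2-q}{q-1}\Big\}.$$
We have $1<q\le\nu\le\infty$, and $\nu=\infty$ exactly when $\alpha\le1$ and $p\ge\alpha$. Put
$$R_c(m)=e^{-cm}+m^{1-\nu}+(mT)^{1-q}+\ell^2(\ell T)^{-q},\tag{1}$$
with the second term omitted if $\nu=\infty$. Positive constants $c,C$ may change from line to line and never depend on $m,\ell,T$. The variables $Z,Z'$ are independent with law $(k+1)^{-1}\sum_rF_r$, and inside an expectation $\kappa$ stands for $\kappa(Z,Z')$.

**Lemma 1.** *Under Assumption 1, $\kappa(z,z')=\langle\phi(z),\phi(z')\rangle$ for a continuous map $\phi$ into a separable Hilbert space, and*
$$|\kappa(z,z')|\le2|z|^{\alpha/2}|z'|^{\alpha/2},\qquad|\kappa(z,z')|\le5|z|^{\alpha-u}|z'|^u.\tag{2}$$
*Hence $\theta_r=\int\phi\,dF_r$ exists, $E|\kappa|^q\le C$, and $\|\langle\phi(Z),\theta_r\rangle\|_{L^\nu}\le C$. Moreover, $\hat Q$ has the same maximizers as*
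$$S(t)=W(\{1,\dots,t\})+W(\{t+1,\dots,T\}),\qquad W(J)=\frac1{|J|-1}\sum_{i\ne j\in J}\kappa(Z_i,Z_j).$$

*Proof.* See the Appendix. □

The embedding is standard (Sejdinovic et al., 2013), and (2) is a version of Lemma 3.2 of Janson (2019).

Write $\phi(Z_i)=\bar\phi_i+\varepsilon_i$ with $\bar\phi_i=E\phi(Z_i)$, and split $S=S_0+S_1+S_2$ according to the degree in the $\varepsilon_i$. Put
$$\xi_i=(\langle\varepsilon_i,\theta_r\rangle)_{r\le k+1},\qquad\Xi_t=\sum_{i\le t}\xi_i,\qquad\Xi^*=\max_{t\le T}|\Xi_t|.$$
Let $\theta(s)=\theta_r$ on $(\gamma_{r-1},\gamma_r]$, and let $a(s)$ and $b(s)$ be the averages of $\theta$ over $(0,s)$ and $(s,1)$. Define
$$f(s)=s(1-s)\|a(s)-b(s)\|^2,\qquad g_r(z)=\|\phi(z)-b(\gamma_r)\|^2-\|\phi(z)-a(\gamma_r)\|^2.$$
The function $f$ is the scaled energy distance of [F]. For $t<\tau$, the symbol $\sum_{\tau<i\le t}$ means $-\sum_{t<i\le\tau}$.

**Lemma 2.** *Under Assumption 1, uniformly in $1\le r\le k$ and $2\le t\le T-2$, with $n=|t-\tau_r|$,*
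$$S_0(t)=Tf(t/T)+T\|a(1)\|^2+O(1),\tag{3a}$$
$$S_0(t)-S_0(\tau_r)=\sum_{\tau_r<i\le t}Eg_r(Z_i)+O(n^2/T),\tag{3b}$$
$$S_1(t)-S_1(\tau_r)=\sum_{\tau_r<i\le t}\big(g_r(Z_i)-Eg_r(Z_i)\big)+O(n\Xi^*/T).\tag{3c}$$
*The implied constants depend only on $\alpha,p,M$ and the $\gamma_r$.*

*Proof.* See the Appendix. □

Near a change point, $S_0+S_1$ is therefore close to a random walk. To control $S_2$, put $U(J)=\sum_{i\ne j\in J}\langle\varepsilon_i,\varepsilon_j\rangle$ and $U_t=U(\{1,\dots,t\})$. The next lemma is a truncated maximal variant of the moment inequalities of Giné et al. (2000).

**Lemma 3.** *Under Assumption 1, let $x>0$, $L\ge1$, $1\le n\le N\le T$ and $\psi(z)=E\min\{1,\kappa(z,Z')^2/x^2\}$. Then $P(\max_{N-n\le t\le N}|U_t-U_{N-n}|>x)$ is at most $C(k,L)$ times*
$$nN\,E\min\Big\{\Big|\frac\kappa x\Big|,\Big|\frac\kappa x\Big|^{2L}\Big\}+nE\min\{1,N\psi(Z)\}^L+NE\min\{1,n\psi(Z)\}^L+\big(nNE\psi(Z)\big)^L.\tag{4}$$

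*Proof.* See the Appendix. □

For $\eta>0$ and $1\le m\le T$, we define two exceptional events.

- $A_T(m)$: either $\Xi^*>\eta T$, or $|\Xi_t-\Xi_{\tau_r}|>\eta|t-\tau_r|$ for some $1\le r\le k$ and some $t$ with $|t-\tau_r|\ge m$.
- $B_T(m)$: $|S_2(t)-S_2(\tau_r)|>\eta|t-\tau_r|$ for some $1\le r\le k$ and some $t\in[\ell,T-\ell]$ with $|t-\tau_r|\ge m$.

**Lemma 4.** *Under Assumption 1, the following hold for each $\eta>0$.*

*(i) $P(A_T(m)\cup B_T(m))\le CR_c(m)$, where $c,C$ depend only on $\alpha,p,M,\eta$ and the $\gamma_r$.*

*(ii) If $p\ge\alpha$, then $\sum_TP(B_T(1))<\infty$. If $\nu=\infty$, then $P(A_T(m))\le Ce^{-cm}$.*

*(iii) Let $\nu<\infty$ and $0<\delta<1$. Almost surely only finitely many of the events $A_T(m_T)\cup B_T(m_T)$ occur, in each of two cases: $\beta\le1$ and $m_T=\delta T^\beta$, in any scheme; or $m_T=\delta T^{1/\nu}$, in the nested scheme.*

*Proof.* See the Appendix. □

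Part (ii) is what makes a first moment sufficient. It shows that the slope of $S_2$ from a change point is almost surely negligible at all distances, down to a single step.

## 2 Single Change Point

**Assumption 2.** *Assumption 1 holds with $k=1$. Write $\gamma,\tau,F_L,F_R,g$ for $\gamma_1,\tau_1,F_1,F_2,g_1$, and suppose that $\mathcal E:=\mathcal E(F_L,F_R)\ge\Delta>0$. Let $X,X'\sim F_L$ and $Y,Y'\sim F_R$ be independent. When $p\ge\alpha$, put $\mu_{XY}=Ed^\alpha(X,Y)$, $\mu_{XX}=Ed^\alpha(X,X')$ and $\mu_{YY}=Ed^\alpha(Y,Y')$.*

**Proposition 1.** *Under Assumption 2, there are $\eta,C>0$, depending only on $\alpha,p,\gamma,M,\Delta$, such that for $T\ge C$ we have $|\hat\tau-\tau|<m$ outside $A_T(m)\cup B_T(m)$.*

*Proof.* See the Appendix. □

All polynomial lower bounds come from one family on the real line, with $o=0$. Let $\gamma_*=\min(\gamma,1-\gamma)/2$ and $\rho=\gamma_*^2/128$. For a finitely supported law $G$ on $[1,\infty)$, a point $x$ above its support and a small weight $\pi$, put
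$$F_R=(1-\pi)G+\pi\delta_x,\qquad F_L=(1-\rho)\delta_0+\rho F_R.\tag{5}$$
Since $\kappa(y,y')\ge\min(y,y')^\alpha$ for $y,y'\ge0$, these laws satisfy $\mathcal E=(1-\rho)^2E\kappa(Y,Y')\ge1/2$.

**Lemma 5.** *There are $c_0=c_0(\gamma)\in(0,1)$ and $K=K(G,\alpha,\gamma)\ge2$ such that the following hold under (5) whenever $T\ge K$, $m$ is an integer with $1\le m\le c_0T$, and $0<m\pi\le c_0$.*

*(a) If $x^{\alpha-1}\ge Km$, then $P(|\hat\tau-\tau|\ge m)\ge c_0m\pi$.*

*(b) If $x^\alpha\max(\pi,1/T)\ge Km$, then $P(|\hat\tau-\tau|\ge m)\ge c_0m\pi\min(1,T\pi)$.*

*If $T\pi\le1$, both bounds remain true when the event also requires the first observation equal to $x$ to have its index in $(\tau-2m,\tau-m]$.*

*Proof.* See the Appendix. □

**Theorem 1.** *(i) Under Assumption 2, there are $c,C$, depending only on $\alpha,p,\gamma,M,\Delta$, such that for all $T\ge C$ and $m\ge1$,*
$$P(|\hat\tau-\tau|\ge m)\le CR_c(m).$$
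*(ii) Let $0<\alpha\le2$, $p>\alpha/2$ and $0<\gamma<1$. There are $c,C$, depending only on these numbers, with the following property. For all $T\ge C$, all integers $1\le m\le cT$ and every trimming level $\ell$, some pair $F_L,F_R$ on three points of $\mathbb R$ satisfies Assumption 2 with $M=2$, $\Delta=1/2$, and*
$$P(|\hat\tau-\tau|\ge m)\ge cR_C(m).$$

*Proof.* See the Appendix. □

So (1) is the worst-case tail, up to constant factors and the constant in the exponential. Its four terms come from a run of misleading observations, one outlier near $\tau$, two outliers on opposite sides of $\tau$, and two outliers at an end of the sample.

**Theorem 2.** *Let $0<\alpha\le2$, $p>\alpha/2$ and $\nu<\infty$.*

*(i) Under Assumption 2, almost surely $|\hat\tau-\tau|=o(T^\beta)$ in every scheme, and $|\hat\tau-\tau|=o(T^{1/\nu})$ in the nested scheme.*

*(ii) Let $0<\gamma<1$ and $0<\epsilon_T\to0$. For each of the following statements, some fixed pair $F_L,F_R$ on $\mathbb R$ satisfies Assumption 2 and makes the statement true.*

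- *If $\beta\le1$, then in the independent scheme $\limsup|\hat\tau-\tau|/(\epsilon_TT^\beta)=\infty$ almost surely.*
- *If $\beta>1$, then in the independent scheme $\limsup|\hat\tau-\tau|/T>0$ almost surely.*
- *In the nested scheme, $\limsup|\hat\tau-\tau|/(\epsilon_TT^{1/\nu})=\infty$ with positive probability.*

*Proof.* See the Appendix. □

Point masses form an isometric copy of $\mathbb R$ in the Wasserstein space of [F, Lemma 5], so these examples apply there too.

The remaining case is $\alpha\le1$ and $p\ge\alpha$. Here
$$g(z)=2E\big[d^\alpha(z,Y)-d^\alpha(z,X)\big]+\mu_{XX}-\mu_{YY},$$
which is bounded by the triangle inequality for $d^\alpha$. Put
$$I=\min\Big\{-\log\inf_{\lambda\ge0}Ee^{-\lambda g(X)},\ -\log\inf_{\lambda\ge0}Ee^{\lambda g(Y)}\Big\}.\tag{6}$$
The error then obeys a law of the type found by Erdős and Rényi (1970).

**Theorem 3.** *Under Assumption 2 with $\alpha\le1$ and $p\ge\alpha$, in every scheme,*
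$$\limsup_{T\to\infty}\frac{|\hat\tau-\tau|}{\log T}\le\frac1I\le\frac{19\,\mu_{XY}}{2\mu_{XY}-\mu_{XX}-\mu_{YY}}\qquad a.s.$$
*If $P(g(X)<0)>0$ and $P(g(Y)>0)>0$, then $I<\infty$, and the first inequality is almost surely an equality in both the independent and the nested scheme.*

*Proof.* See the Appendix. □

The sign condition holds, for example, for any two distinct nondegenerate Bernoulli laws. By Theorem 2(ii), no moment of order $p\in(\alpha/2,\alpha)$ guarantees a logarithmic error. Solving $\beta\le1$ gives one more consequence of the two theorems: a moment of order $p>\alpha/2$ guarantees $\hat\tau/T\to\gamma$ almost surely in every scheme if and only if
$$p\ge\max\{3\alpha/4,\ 2\alpha-2\}.$$

## 3 Multiple Change Points

Several change points may maximize $f$. This happens, for example, when $k=2$, $F_1=F_3$ and $\gamma_1=1-\gamma_2$. Following Matteson and James (2014), we therefore measure the error by
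$$D_T=\min_{r\in\mathcal A}|\hat\tau-\tau_r|,\qquad\mathcal A=\{1\le r\le k:f(\gamma_r)=\max f\}.$$

**Proposition 2.** *Under Assumption 1, $f$ attains its maximum only at change points, and $f'(\gamma_r-)>0>f'(\gamma_r+)$ for $r\in\mathcal A$. There are $\eta,C>0$ such that for $T\ge C$ we have $D_T<m$ outside $A_T(m)\cup B_T(m)$.*

*Proof.* See the Appendix. □

The convexity argument behind the first claim is that of Venkatraman (1992), Matteson and James (2014) and [F]. Assumptions 3 and 4 of [F] say that $f$ does not vanish on the first and last segments. They are not needed here.

For $r\in\mathcal A$, define $I_r$ by (6) with $g=g_r$, $X\sim F_r$ and $Y\sim F_{r+1}$.

**Theorem 4.** *Under Assumption 1, the following hold, with constants that may depend on the laws and the fractions $\gamma_r$.*

*(i) $P(D_T\ge m)\le CR_c(m)$ for $T\ge C$ and $m\ge1$. In particular, $D_T=O_P(1)$.*

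*(ii) If $\nu<\infty$, then almost surely $D_T=o(T^\beta)$ in every scheme, and $D_T=o(T^{1/\nu})$ in the nested scheme.*

*(iii) If $\nu=\infty$, then $\limsup D_T/\log T\le\max_{r\in\mathcal A}1/I_r<\infty$ almost surely in every scheme.*

*Proof.* See the Appendix. □

## Appendix

*Proof of Lemma 1.* Negative definiteness of $d^\alpha$ means that the continuous kernel $\kappa$ is positive semidefinite, which gives $\phi$. The first bound in (2) is the Cauchy–Schwarz inequality.

Let $h\le H$ be the two numbers $|z|,|z'|$, so that $|d(z,z')-H|\le h$. If $\alpha\le1$, subadditivity gives $|\kappa|\le2h^\alpha$. If $\alpha>1$, the mean value theorem gives $|\kappa|\le h^\alpha+\alpha(2H)^{\alpha-1}h\le5H^{\alpha-1}h$. Since $\alpha/2\le u\le\min(\alpha,1)$, in both cases
$$|\kappa|\le5H^{\alpha-u}h^u\le5|z|^{\alpha-u}|z'|^u.$$
The moment bounds follow because $u\le p$.

Finally, substitute $d_{ij}=|Z_i|^\alpha+|Z_j|^\alpha-\kappa(Z_i,Z_j)$ into $\hat Q$. The terms $|Z_i|^\alpha$ cancel, leaving
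$$\hat Q(t)=\frac{T-1}TS(t)-\frac1T\sum_{i\ne j}\kappa(Z_i,Z_j).\qquad\square$$

*Proof of Lemma 2.* Write $\tau=\tau_r$, and let $a_t$ be the average of $\bar\phi_1,\dots,\bar\phi_t$. The left group contributes $t\|a_t\|^2-V_t$ to $S_0(t)$, where $V_t=(t-1)^{-1}\sum_{i\le t}\|\bar\phi_i-a_t\|^2$. Both $a_t$ and $V_t$ are constant for $t\le\tau_1$ and change by $O(1/T)$ per step afterwards. Also $a_t=a(t/T)+O(1/T)$. The right group is symmetric.

Now (3a) follows from
$$f(s)=s\|a(s)\|^2+(1-s)\|b(s)\|^2-\|a(1)\|^2.\tag{7}$$
Equation (3b) follows from the identity
$$t\|a_t\|^2-\tau\|a_\tau\|^2=\sum_{\tau<i\le t}\big(2\langle\bar\phi_i,a_\tau\rangle-\|a_\tau\|^2\big)+t\|a_t-a_\tau\|^2$$
and its counterpart for the right group.

Next, $S_1(t)=2\sum_i\langle\varepsilon_i,a_{t,i}\rangle$, where $a_{t,i}$ is the average of $\bar\phi_j$ over the other members of the group containing $i$. Suppose $i$ is on the same side of the splits $t$ and $\tau$. Then, as for $a_t$, the difference $a_{t,i}-a_{\tau,i}$ is a linear combination of $\theta_1,\dots,\theta_{k+1}$ with coefficients $O(n/T)$. For the remaining $i$, it equals $\operatorname{sign}(t-\tau)(a(\gamma_r)-b(\gamma_r))$ plus such a combination.

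These coefficients are constant in $i$ on each of at most $k+2$ intervals, and the sum of the $\xi_i$ over an interval has norm at most $2\Xi^*$. Since $g_r(Z_i)-Eg_r(Z_i)=2\langle\varepsilon_i,a(\gamma_r)-b(\gamma_r)\rangle$, (3c) follows. □

*Proof of Lemma 3.* Let $\Phi$ be continuous and nondecreasing, with $\Phi(0)=0$ and $\Phi(2y)\le C_\Phi\Phi(y)$. Theorem 21.1 of Burkholder (1973) states that a martingale $(M_t)$ starting at zero, with differences $D_j$ and total conditional variance $V^2$, satisfies
$$E\Phi(\max_t|M_t|)\le CE\Phi(V)+CE\Phi(\max_j|D_j|),\tag{8a}$$
where $C$ depends only on $C_\Phi$. For independent centered Hilbert space variables $H_i$ with $v^2=\sum_iE\|H_i\|^2$, it implies
$$E\Phi\Big(\Big\|\sum_iH_i\Big\|\Big)\le C\Phi(v)+C\sum_iE\Phi(\|H_i\|).\tag{8b}$$
Indeed, the norm has mean at most $v$, and its Doob martingale has differences bounded by $\|H_i\|+E\|H_i\|$, as observed by Yurinskii (1974). We take $\Phi(y)=\min(1,y/x)^{2L}$.

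Let $E_i$ denote integration over $Z_i$. Then $\langle\varepsilon_i,\varepsilon_j\rangle=(1-E_i)(1-E_j)\kappa(Z_i,Z_j)$. Split $\kappa$ according to whether $|\kappa|>x$. This writes $(U_t-U_{N-n})/2$ as a sum of two martingales. The one coming from $|\kappa|>x$ has $L^1$ norm at most $CnNE|\kappa|1_{|\kappa|>x}$. By Doob's inequality, it contributes at most a multiple of the first term of (4).

The other martingale has differences $D_j=\sum_{i<j}h_{ij}$ for $N-n<j\le N$, where $h_{ij}$ is the doubly centered truncated kernel. With $\bar\psi=E\psi(Z)$,
$$E_jh_{ij}^2\le Cx^2(\psi(Z_i)+\bar\psi),\qquad E|h_{ij}|^{2L}\le CE|\kappa|^{2L}1_{|\kappa|\le x},$$
and the first bound also holds with $i$ and $j$ exchanged. Applying (8b) conditionally on $Z_j$ gives
$$E\Phi(|D_j|)\le CE\min\{1,N\psi(Z)\}^L+C(N\bar\psi)^L+CNE|\kappa/x|^{2L}1_{|\kappa|\le x}.$$

Further, $V=\|\sum_{i\le N}H_i\|$, where $H_i=(1_{i<j}h_{ij}(Z_i,\cdot))_{N-n<j\le N}$ lies in the direct sum of the $L^2$ spaces of the laws of the $Z_j$. The $H_i$ are independent and centered, and $\|H_i\|^2\le Cnx^2(\psi(Z_i)+\bar\psi)$. By (8b),
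$$E\Phi(V)\le C(nN\bar\psi)^L+CNE\min\{1,n\psi(Z)\}^L+CN(n\bar\psi)^L.$$
Both $n(N\bar\psi)^L$ and $N(n\bar\psi)^L$ are at most $(nN\bar\psi)^L$. Inequality (8a) and Markov's inequality finish the proof. The same proof applies to the reversed sample. □

*Proof of Lemma 4.* Let $\mathcal D=\{1,2,4,\dots\}$. For $0\le s_1<s<s_2$ and $y>0$, summing two geometric series gives
$$\sum_{n\in\mathcal D}n^s\min\{(y/n)^{s_1},(y/n)^{s_2}\}\le Cy^s.\tag{9}$$
By dyadic grouping, the same bound holds for the sum over all integers $n\ge1$ with weight $n^{s-1}$ in place of $n^s$. Below, $\eta'$ and $\eta''$ are sufficiently small multiples of $\eta$.

*Step 1: the event $A_T(m)$.* Consider $n$ independent copies of $\xi_i$ from one segment. Let $P_n$ be the probability that some partial sum has norm above $\eta'n$, maximized over the segments. Splitting sums at the change points and grouping $|t-\tau_r|$ dyadically gives
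$$P(A_T(m))\le C\sum_{n\in\mathcal D,\ n\ge m}P_n.$$
If $\nu=\infty$, the $\xi_i$ are bounded, and Hoeffding's inequality gives $P_n\le Ce^{-cn}$.

If $\nu<\infty$, truncate each coordinate at $n$ and center both parts. Doob's inequality and (8a) give
$$P_n\le C\max_i\Big[nE\min\{|\xi_i/n|,|\xi_i/n|^{2L}\}+\big(nE\min\{1,|\xi_i/n|^2\}\big)^L\Big].$$
The last term is at most $Cn^{-L(\min(\nu,2)-1)}$. Taking $L$ large and using (9), we obtain a quantitative form of the theorem of Baum and Katz (1965):
$$\sum_{n\in\mathcal D}n^{\nu-1}P_n\le C.\tag{10}$$
Thus $P(A_T(m))\le Cm^{1-\nu}$. If $\beta\le1$, then also $\sum_TP(A_T(\delta T^\beta))\le C\sum_{n\in\mathcal D}n^{1/\beta}P_n<\infty$, because $1/\beta\le\nu-1$.

*Step 2: the event $B_T(m)$.* The left group contributes $U_t/(t-1)$ to $S_2(t)$, and
$$\frac{U_t}{t-1}-\frac{U_{\tau_r}}{\tau_r-1}=\frac{U_t-U_{\tau_r}}{\tau_r-1}-\frac{t-\tau_r}{\tau_r-1}\cdot\frac{U_t}{t-1}.$$
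So on $B_T(m)$ one of the following holds, for the sample or its reversal:
$$|U_t-U_{\tau_r}|>\eta'T|t-\tau_r|\quad\text{for some }r,t\text{ with }|t-\tau_r|\ge m,\tag{11a}$$
$$|U_t|>\eta'Tt\quad\text{for some }t\ge\ell.\tag{11b}$$

Let $\Gamma(n,N)$ be the expression (4) with $x=\eta''nT$. Apply Lemma 3 to the windows $[\tau_r-n,\tau_r+n]$ and $[0,n]$, intersected with $[0,T]$. For fixed $x$, (4) is increasing in $n$ and $N$, and doubling either changes it by a bounded factor. Hence
$$P(B_T(m))\le C\sum_{n\in\mathcal D\cap[m,2T]}\Gamma(n,T)+C\sum_{n\in\mathcal D\cap[\ell,2T]}\Gamma(n,n).\tag{12}$$
We distinguish three cases.

*Case $q>2$.* Take $L$ large. The first term of $\Gamma(n,N)$ is at most $CnN(nT)^{-q}$, and the last is at most $CT^{-L}$. Terms of order $T^{-2q}$ are absorbed by the former bound.

If $\alpha\le1$, (2) gives $\psi\le Cx^{-\min(2,p/\alpha)}$. As $p>\alpha$, the two middle terms are $O(T^{-2q})$ for large $L$.

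If $\alpha>1$, (2) gives $\psi(z)\le E|\kappa(z,Z')|/x\le C|z|^{\alpha-1}/x$. For $L\ge\nu$, the middle terms are then at most $Cn(N/x)^\nu+CN(n/x)^\nu$. This is $O(n^{1-\nu})$ for $N=T$ and $O(nT^{-\nu})$ for $N=n$.

In both situations, summing the geometric series in (12) proves (i).

*Case $q=2$.* Take $L=2$. By (2), $\psi(z)\le C|z|^\alpha/x^2$, so $\Gamma(n,N)$ is at most a constant times
$$nNE\min\Big\{\Big|\frac\kappa{nT}\Big|,\Big|\frac\kappa{nT}\Big|^4\Big\}+nE\min\Big\{1,\frac{N|Z|^\alpha}{n^2T^2}\Big\}^2+NE\min\Big\{1,\frac{|Z|^\alpha}{nT^2}\Big\}^2+\Big(\frac N{nT^2}\Big)^2.$$
Here $E\kappa^2$ and $E|Z|^\alpha$ are bounded. For $N=T$, each term is $O(1/(nT))$. Summing term by term, with (9) for the first three terms, we also get
$$\sum_{n\in\mathcal D,\ n\le2T}\Gamma(n,n)\le CT^{-2},\qquad\sum_T\Gamma(n,T)\le C/n.$$
These bounds prove (i). Since $\sum_{n\in\mathcal D}1/n<\infty$, they also give $\sum_TP(B_T(1))<\infty$. This completes (ii), because a moment of order $p\ge\alpha$ implies one of order $\alpha$.

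*Case $q<2$.* Take $L=1$, and put $w(y)=y^qE\min\{|\kappa/y|,|\kappa/y|^2\}$. Then $w$ is bounded, $\sum_{y\in\mathcal D}w(y)<\infty$ by (9), and
$$\Gamma(n,N)\le CnN(nT)^{-q}w(nT).$$
The two sums in (12) are $O((mT)^{1-q})$ and $O(T^{2-2q})$, which proves (i).

Now suppose $\beta\le1$, so that $q\ge3/2$. Group $T\in[N,2N)$ with $N\in\mathcal D$, and write $y=nN$. Then
$$\sum_TP(B_T(\delta T^\beta))\le C\sum_{y\in\mathcal D}w(y)\Bigg[\sum_{nN=y,\ n\ge\delta N^\beta}Ny^{1-q}+\sum_{nN=y,\ n\le4N}(n/N)^{1/2}\Bigg],$$
with $n,N\in\mathcal D$. In the first inner sum $N\le Cy^{q-1}$, because $1+\beta\ge1/(q-1)$. Both inner sums are therefore bounded geometric series. Together with Step 1, part (ii) and the Borel–Cantelli lemma, this proves the first case of (iii).

*Step 3: the nested scheme.* For $n\in\mathcal D$, cover $[1,(n/\delta)^\nu]$ by $O(n^{\nu-1})$ consecutive blocks of length $n$. By (10), almost surely for all large $n$, the partial sums of the $\xi_i$ within every block have norm at most $\eta'n$, for each sequence $X^{(r)}$. When $n\ge\delta T^{1/\nu}$, these blocks cover $[1,T]$. An interval of length at most $n$ meets at most two of them. Hence $A_T(\delta T^{1/\nu})$ occurs only finitely often.

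For $B_T$, part (ii) leaves only the case $1<q<2$. Put $\varepsilon_i^{(r)}=\phi(X_i^{(r)})-\theta_r$ and $\zeta_i=\sum_r\|\varepsilon_i^{(r)}\|$, so that $E\zeta_i^q<\infty$. The Marcinkiewicz–Zygmund law says that the partial sums of centered i.i.d. variables in $L^q$ are almost surely $o(T^{1/q})$. It holds in Hilbert space (de Acosta, 1981). Its scalar version with exponent $q/2<1$ gives $\sum_{i\le T}\zeta_i^2=o(T^{2/q})$. Since $U(J)=\|\sum_J\varepsilon_i\|^2-\sum_J\|\varepsilon_i\|^2$, almost surely
$$\max_{\text{intervals }J\subset[1,T]}|U(J)|=o(T^{2/q}).$$
As $2/q-1\le1/\nu$, this excludes (11a) for large $T$. It also shows that $|U(J)|/|J|=o(T)$ uniformly over $|J|\ge T^{2/q-1}$.

For shorter intervals, extend $(\zeta_i)$ to a two-sided i.i.d. sequence, and put $\zeta_j^*=\sup_nn^{-1}\sum_{i=1}^n\zeta_{j-i}$. This variable is independent of $\zeta_j$, and it is integrable by the $L^q$ maximal ergodic inequality. We have
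$$|U(J)|/|J|\le2\sum_{j\in J}\zeta_j\zeta_j^*.$$
By the ergodic theorem, the right side is $O(|J|)+o(T)=o(T)$, uniformly over $J\subset[1,T]$ with $|J|<T^{2/q-1}$. This excludes (11b) for the sample and its reversal. □

*Proof of Proposition 1.* Let $n=|t-\tau|$. Since $Eg(X)=\mathcal E$ and $Eg(Y)=-\mathcal E$, (3b) gives $S_0(t)-S_0(\tau)\le-\Delta n/2$ for $n\le cT$. Direct calculation gives $f(\gamma)-f(s)\ge\min(\gamma,1-\gamma)\mathcal E|s-\gamma|$. Using (3a) for $n>cT$, we conclude that $S_0(t)-S_0(\tau)\le-c'n$ for all $t$ once $T\ge C$.

Outside $A_T(m)\cup B_T(m)$, (3c) shows that $S_1+S_2$ changes by at most $C\eta n$ between $\tau$ and any candidate $t$ with $n\ge m$. For small $\eta$, every such $t$ has $S(t)<S(\tau)$. □

*Proof of Lemma 5.* Take $c_0\le\gamma_*^2/384$, and call the observations equal to $x$ outliers. Let $\bar y=\int\kappa(x,z)\,dG(z)$. Since $\kappa(x,\cdot)$ increases on $[0,x]$, we have $\bar y\ge\kappa(x,1)\ge x^{\alpha-1}$. Put
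$$y_j=\kappa(x,Z_j)1_{Z_j\ne x}/\bar y,\qquad y(J)=\sum_{j\in J}y_j.$$
The $y_j$ are nonnegative and bounded by the reciprocal of the smallest mass of $G$. A group $J$ with $h$ outliers satisfies
$$W(J)=W^\circ(J)+2\bar y\,\frac{h\,y(J)}{|J|-1}+2x^\alpha\frac{h(h-1)}{|J|-1},\tag{13}$$
where $W^\circ$ is computed after replacing the outliers by $0$.

*The event.* Let $t_0=\tau-2m$, $J_1=[1,t_0]$, $J_2=(t_0,\tau+m]$ and $J_3=(\tau+m,T]$. Let $v$ and $w$ count the outliers in $J_1$ and $J_3$. We impose three independent conditions.

1. $v\le4\rho T\pi$ and $y(J_1)\le4\rho T$.
2. $J_2$ contains exactly one outlier, its index is in $(t_0,\tau-m]$, and $y(J_2)\le6m$.
3. $\gamma_*T\pi/2<w\le16\max(1,T\pi)$ and $y(J_3)\ge\gamma_*T/4$. In case (a) with $T\pi\le1$, the lower bound on $w$ is dropped.

By Markov's inequality, condition 1 has probability at least $1/2$. Given the positions of the outliers, each $y_j$ has mean at most $1$. So condition 2 has probability at least $m\rho\pi(1-\pi)^{3m}/2\ge m\rho\pi/4$.

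The count $w$ is binomial with mean $\lambda\in[\gamma_*T\pi,T\pi]$. The Paley–Zygmund and Markov inequalities give
$$P(w>\lambda/2)\ge\min(1,\lambda)/8,\qquad P\big(w>16\max(1,T\pi)\big)\le\min(1,\lambda)/16.$$
Given outlier positions that satisfy the upper bound on $w$, the sum $y(J_3)$ has at least $\gamma_*T/2$ bounded independent terms of mean $1$. For $T\ge K$, it is at least $\gamma_*T/4$ with conditional probability at least $1/2$.

After decreasing $c_0$ in terms of $\gamma$ alone, the three conditions together have the probability claimed in (a) or (b). If $T\pi\le1$ they force $v=0$, which will give the last assertion. In all cases they imply
$$v\le8\rho w/\gamma_*,\qquad m(v+1)\le2c_0T,\qquad mw\le16c_0T.$$

*The comparison.* Fix $t$ with $|t-\tau|<m$. Moving the split from $t$ to $t_0$ transfers one outlier from the left group to the right group. For large $T$, the split $t_0$ is a candidate and all denominators in (13) lie in $[\gamma_*T,T]$. Moreover,
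$$\frac{w+1}{T-t_0-1}-\frac w{T-t-1}\ge\frac1T\Big(1-\frac{3mw}{\gamma_*T}\Big)\ge\frac1{2T}.$$
In $S(t_0)-S(t)$, the coefficient of $2\bar y$ is therefore at least
$$\frac{y(J_3)}{2T}-\frac{y(J_1)+(v+1)y(J_2)}{\gamma_*T}\ge\frac{\gamma_*}8-\frac{4\rho+12c_0}{\gamma_*}\ge\frac{\gamma_*}{16}.$$
The coefficient of $2x^\alpha$ is at least $w/(2T)-2v/(\gamma_*T)\ge w/(4T)$. The terms $W^\circ$ involve a bounded kernel, so they change by at most $C(G,\alpha)$ per step. Hence
$$S(t_0)-S(t)\ge\frac{\gamma_*}8x^{\alpha-1}+\frac{x^\alpha w}{2T}-3C(G,\alpha)m.$$
In case (b), $w\ge\max(1,\gamma_*T\pi/2)$. In either case the right side is positive for large $K$, so $t$ is not a maximizer. □

*Proof of Theorem 1.* Part (i) follows from Proposition 1 and Lemma 4(i).

For (ii), it suffices to attain each term of (1), or to bound it by a term that is attained. We use (5) with $G=\delta_1$ and $\pi\le x^{-p}$, so that $M=2$ is valid.

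*The first term.* Take $\pi=0$. With probability at least $\rho^m/2$, all observations after $\tau-m$ equal $1$ and the number $h$ of zeros is at least $2$. For $t\ge\tau-m$ we then have
$$S(t)=2(T-2h)+2h(h-1)/(t-1).$$
This is strictly decreasing, so $\hat\tau\le\tau-m$.

*The second term when $u=1<\alpha$.* Take $x^{\alpha-1}=Km$ and $\pi=c_0x^{-p}$. Lemma 5(a) gives the lower bound $cm^{1-\nu}$.

*The third term, and the second term when $u=p<\alpha$.* If $q<2$, put $\nu'=p/(\alpha-p)=q/(2-q)$. Then $\nu'\ge\nu$, with equality when $u=p$, and
$$(mT)^{1-q}=m^{1-\nu'}(m^{\nu'}/T)^{q-1}.\tag{14}$$

Suppose first that $m^q\ge T^{2-q}$. Take $x^\alpha=KmT$ and $\pi=c_0x^{-p}$, so that $T\pi\le1$. Lemma 5(b) gives the lower bound $c_0mT\pi^2=c(mT)^{1-q}$. If $u=p<\alpha$, this also covers the second term, by (14).

Suppose next that $m^q<T^{2-q}$. Then $q<2$, and by (14) the third term is at most the second. If $u=1$, the second term has already been attained. If $u=p$, take $c_0x^{\alpha-p}=Km$ and $\pi=c_0x^{-p}$. Then $\pi=cm^{-\nu}$ and $T\pi\ge c$, so Lemma 5(b) gives a lower bound of order $m^{1-\nu}$.

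*The fourth term.* If $q\le2$, it is at most $T^{2-2q}\le(mT)^{1-q}$. If $q>2$, take $x^\alpha=25\ell T$ and $\pi=x^{-p}\le1/(2T)$. With probability at least $c\ell^2\pi^2=c'\ell^2(\ell T)^{-q}$, there are exactly two outliers and both are among the first $\ell$ observations. On this event $S(\ell)\ge4x^\alpha/\ell=100T$. For $|t-\tau|<m$ we have $t-1\ge2\ell$, so by (2),
$$S(t)\le\frac{4x^\alpha}{2\ell}+4\kappa(x,1)+2T\le50T+40T+2T<S(\ell).\qquad\square$$

*Proof of Theorem 2.* Part (i) follows from Proposition 1 and Lemma 4(iii), on letting $\delta\to0$ along a sequence. The bound $o(T^\beta)$ is trivial when $\beta>1$.

For (ii), we add atoms one at a time. Fix a finitely supported $G$ and a number $\omega\in(0,1)$. We claim that for some $\delta=\delta(G,\omega)>0$ and all large $N$, one can choose $\pi$ and $x=(\omega/\pi)^{1/p}$ in (5) so that
$$P\big(|\hat\tau-\tau|\ge m\text{ for some }T\in[N,2N]\big)\ge c_1.\tag{15}$$
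Here $c_1>0$ depends only on $\gamma$, and $\pi\to0$ as $N\to\infty$. The distance is $m=\lfloor\min(\delta N^\beta,c_0N)\rfloor$ in the independent scheme and $m=\lfloor\delta N^{1/\nu}\rfloor$ in the nested scheme.

*Independent scheme.* If $\beta=(2-q)/(q-1)$, take $\pi=1/(2N\sqrt m)$. The hypothesis of Lemma 5(b) holds for all $T\in[N,2N]$ provided that $(2\omega N\sqrt m)^{2/q}\ge2KmN$. This is true for small $\delta$.

Otherwise $\beta=1/(\nu-1)$ and $u=1$, since $u=p<\alpha$ would give $1/(\nu-1)=(2-q)/(2q-2)$. Take $\pi=1/(mN)$. The hypothesis of Lemma 5(a) reads $(\omega mN)^{1/\nu}\ge Km$, which is again true for small $\delta$.

In both cases, the error is at least $m$ with probability at least $c_0/(4N)$ for each $T\in[N,2N]$. Independence gives (15).

*Nested scheme.* Take $\pi=1/(2N)$. If $u=1$, then $x^{\alpha-1}$ is of order $N^{1/\nu}$. If $u=p$, then $x^\alpha/T$ is of that order. For small $\delta$ and each $T\in[N,2N]$, Lemma 5 therefore gives an event of probability at least $c_0m/(4N)$. On this event the error is at least $m$, and the first outlier of $X^{(1)}$ has its index in $(\tau-2m,\tau-m]$. We can select at least $\gamma N/(2m)$ values of $T$ for which these intervals are disjoint. The corresponding events are disjoint, and (15) follows.

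*Iteration.* Start from $G_0=\delta_1$. At stage $j$, apply the claim with $G=G_{j-1}$ and $\omega=2^{-j}$, and set $G_j=(1-\pi_j)G_{j-1}+\pi_j\delta_{x_j}$. Choose $N_j>2N_{j-1}$ so large that the following hold.

- We have $\epsilon_T\le\min(\delta_j,c_0)/j$ for all $T\ge N_j$.
- If $\beta>1$ and the scheme is independent, then $m_j=\lfloor c_0N_j\rfloor$.
- The new atom changes each of the earlier probabilities (15) by at most $c_12^{-j-1}$.

The last requirement can be met because those probabilities involve only finitely many observations and $\pi_j\to0$ as $N_j\to\infty$.

The $G_j$ converge in total variation to a law $F_R$ on $[1,\infty)$ with $p$-th moment at most $2$. With $F_L=(1-\rho)\delta_0+\rho F_R$, Assumption 2 holds, and the event (15) of every stage has probability at least $c_1/2$. By Fatou's lemma, infinitely many of these events occur with probability at least $c_1/2$. In the independent scheme they are independent, so this probability is $1$. The three statements now follow from the choice of $N_j$. □

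*Proof of Theorem 3.* Put $\sigma_n=\sum_{\tau<i\le\tau+n}g(Z_i)$ for positive and negative $n$. By Proposition 1 and Lemma 4(ii), $|\hat\tau-\tau|=O(\log T)$ almost surely. Apply Lemma 4(ii) again along a sequence $\eta\to0$, and use (3b) and (3c). We find that almost surely, for every $C$,
$$S(\tau+n)-S(\tau)=\sigma_n+o(1)|n|\quad\text{uniformly in }|n|\le C\log T,\text{ as }T\to\infty.\tag{16}$$

*Upper bound.* Fix $0<I'<I$. For small $\eta$, Chernoff's inequality gives
$$P(\sigma_n\ge-\eta|n|\text{ for some }|n|\ge m)\le Ce^{-I'm}.$$
With $m=(1+\epsilon)\log T/I'$ and $\epsilon>0$, this is summable in $T$. Since $S(\hat\tau)\ge S(\tau)$, (16) shows that eventually $|\hat\tau-\tau|<m$. Let $I'\to I$ and $\epsilon\to0$.

*The bound on $1/I$.* The triangle inequality for $d^\alpha$ shows that the range of $g$ has length at most $4\mu_{XY}$, and that $\mu_{YY}\le2\mu_{XY}$. Also
$$\operatorname{Var}g(Y)\le4\mathcal E\,E\|\phi(Y)-\theta_2\|^2=4\mathcal E\mu_{YY}\le8\mathcal E\mu_{XY},$$
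and likewise for $X$. Bernstein's bound on the moment generating function now gives
$$I\ge\frac{\mathcal E^2}{2(8\mathcal E\mu_{XY}+4\mathcal E\mu_{XY}/3)}\ge\frac{\mathcal E}{19\mu_{XY}}.$$

*Lower bound.* By symmetry, suppose that $Y$ attains the minimum in (6), and let $\Lambda(\lambda)=\log Ee^{\lambda g(Y)}$. Since $Eg(Y)<0$ and $P(g(Y)>0)>0$, $\Lambda$ attains its minimum, so $I<\infty$. For small $\delta\in(0,1/3)$ there is $\lambda_\delta>0$ with $\Lambda'(\lambda_\delta)=\delta$, and $\lambda_\delta$ tends to the minimizer as $\delta\to0$.

Fix $\epsilon\in(0,1)$ and let $m=\lfloor(1-\epsilon)\log T/I\rfloor$. Let $E_T$ be the event that
$$|\sigma_n-\delta n|\le\delta^2m\quad\text{and}\quad\sigma_{-n}\le\delta^2m\qquad\text{for all }0\le n\le m.$$
The second condition has probability tending to $1$ and is independent of the first. The first has probability tending to $1$ after $F_R$ is tilted by $e^{\lambda_\delta g}$. Undoing the tilt gives
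$$P(E_T)\ge\tfrac12\exp\big\{-m\big[\lambda_\delta(\delta+\delta^2)-\Lambda(\lambda_\delta)\big]\big\}\ge\tfrac12T^{-1+\epsilon/2}$$
for small $\delta$ and large $T$.

Along $T_j=\lfloor j\log^2j\rfloor$, the windows $(\tau-m,\tau+m]$ are eventually disjoint. The events $E_{T_j}$ are then independent in both schemes, and their probabilities have infinite sum. So almost surely infinitely many of them occur.

On $E_T$ we have $\sigma_m-\sigma_n\ge\delta^2m$ for all $|n|\le(1-3\delta)m$. By (16), this forces $|\hat\tau-\tau|>(1-3\delta)m$ once $T$ is large. Let $\delta\to0$ and then $\epsilon\to0$. □

*Proof of Proposition 2.* On $[\gamma_{r-1},\gamma_r]$ we can write $a(s)=\theta_r+v/s$ and $b(s)=\theta_r-w/(1-s)$ with fixed vectors $v,w$. Hence
$$f(s)=\|v\|^2\frac{1-s}s+\|w\|^2\frac s{1-s}+2\langle v,w\rangle.$$
So on each segment, $f$ is either strictly convex or identically zero. It is continuous on $[0,1]$ with $f(0)=f(1)=0$. Its maximum is positive, since $f\equiv0$ would make $\theta(\cdot)$ constant. The maximum is therefore attained only at change points, and $f$ is strictly convex on both segments adjacent to a maximizer. This gives $f'(\gamma_r-)>0>f'(\gamma_r+)$ for $r\in\mathcal A$.

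Differentiating (7) shows that
$$\int g_r\,dF_r=f'(\gamma_r-),\qquad\int g_r\,dF_{r+1}=f'(\gamma_r+).\tag{17}$$
Given $t$, choose $r\in\mathcal A$ to minimize $n=|t-\tau_r|$. Using (3b) for $n\le cT$ and (3a) for $n>cT$, we get $S_0(t)-S_0(\tau_r)\le-c'n$ for large $T$. The second paragraph of the proof of Proposition 1 now applies with $\tau_r$ in place of $\tau$. □

*Proof of Theorem 4.* Parts (i) and (ii) follow from Proposition 2 and Lemma 4(i) and (iii).

For (iii), Proposition 2 and Lemma 4(ii) give $D_T=O(\log T)$ almost surely. Lemmas 2 and 4(ii) give the expansion (16) around each $\tau_r$ with $r\in\mathcal A$, with $g_r$ in place of $g$. Each $g_r$ is bounded by Lemma 1, and (17) shows that $I_r>0$. Since $S(\hat\tau)\ge S(\tau_r)$ for every $r\in\mathcal A$, the Chernoff argument in the proof of Theorem 3 applies at each of these finitely many change points. □

## REFERENCES

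[F] *Consistency part for Fréchet change point detection*. Manuscript.

Baum, L. E. and M. Katz (1965). Convergence rates in the law of large numbers. *Transactions of the American Mathematical Society* 120, 108–123.

Ben Hariz, S., J. J. Wylie, and Q. Zhang (2007). Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences. *Annals of Statistics* 35, 1802–1826.

Boniece, B. C., L. Horváth, and L. Trapani (2023). On changepoint detection in functional data using empirical energy distance. arXiv:2310.04853.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *Annals of Probability* 1, 19–42.

de Acosta, A. (1981). Inequalities for B-valued random vectors with applications to the strong law of large numbers. *Annals of Probability* 9, 157–161.

Dümbgen, L. (1991). The asymptotic behavior of some nonparametric change-point estimators. *Annals of Statistics* 19, 1471–1495.

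Erdős, P. and A. Rényi (1970). On a new law of large numbers. *Journal d'Analyse Mathématique* 23, 103–111.

Ferger, D. (2001). Exponential and polynomial tailbounds for change-point estimators. *Journal of Statistical Planning and Inference* 92, 73–109.

Ferger, D. and W. Stute (1992). Convergence of changepoint estimators. *Stochastic Processes and their Applications* 42, 345–351.

Garreau, D. and S. Arlot (2018). Consistent change-point detection with kernels. *Electronic Journal of Statistics* 12, 4440–4486.

Giné, E., R. Latała, and J. Zinn (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, pp. 13–38. Birkhäuser.

Janson, S. (2019). On distance covariance in metric and Hilbert spaces. arXiv:1910.13358.

Matteson, D. S. and N. A. James (2014). A nonparametric approach for multiple change point analysis of multivariate data. *Journal of the American Statistical Association* 109, 334–345.

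Ratnasingam, S. (2026). Single change-point detection via energy distance with application to genomic data. arXiv:2605.01062.

Sejdinovic, D., B. Sriperumbudur, A. Gretton, and K. Fukumizu (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Annals of Statistics* 41, 2263–2291.

Venkatraman, E. S. (1992). *Consistency results in multiple change-point problems*. Ph.D. thesis, Stanford University.

Yurinskii, V. V. (1974). Exponential bounds for large deviations. *Theory of Probability and its Applications* 19, 154–155.
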